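# A memoryless drift bound simplifies the analysis of partial variance reduction in federated learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Control variates are a standard remedy for client drift in federated learning. FedPVR, due to Li, Schmidt, Alstrøm and Stich, applies them to one block of the parameters only. Its convergence proof, like that of SCAFFOLD, carries the error of the control variates from round to round in a Lyapunov function, and treats convex and non-convex objectives separately. We observe that a short induction bounds the client drift by the gradients at the current server model and the noise level alone. The control variates then leave the analysis, and one descent inequality gives the strongly convex, general convex and non-convex rates. This proves the FedPVR theorem with two lemmas and explicit constants, and divides the heterogeneity term of both convex rates by the number of clients.

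## 1. Introduction

In federated learning, clients take several gradient steps on their own data before a server combines their models. When the data differ, the local models drift apart. SCAFFOLD [2] corrects the drift with control variates, which doubles the communication per round. FedPVR [1] corrects only a chosen block of coordinates. Its main theorem bounds the number of rounds in terms of the heterogeneity of the uncorrected block.

The difficulty in the proof is that the control variates are stale. The drift in one round depends on their error, which depends on the drift in the round before. Li et al. [1] add this error to the quantity that should decrease and balance the resulting inequalities. They do so once for convex objectives, and again with a different error measure for non-convex ones.

We break this dependence before considering the objective at all. Our contributions are:

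- We bound the drift in each round with no term from earlier rounds (Lemma 1). The bound needs no convexity and no assumption on heterogeneity.
- We derive all three rates of [1, Theorem 1] from one descent inequality (Lemma 2). The version for a fixed number of rounds, [1, Theorem II], also follows.
- We clarify the role of the warm start, which the proof in [1] also uses. Without it the strongly convex round count survives, but the other two are false as stated (Appendix C).

## 2. Related work

### 2.1. Federated learning

The closest proofs are that of Li et al. [1] and the SCAFFOLD analysis of Karimireddy et al. [2], which it adapts. From [2] we take the warm start, the perturbed convexity inequality (A.5), and the intuition that slowly changing gradients are easy to track.

Later work extends the SCAFFOLD analysis. Huang et al. [3] simplify the updates and treat compression for non-convex objectives. Under strong convexity, Mangold et al. [4] study the model and control variates as a joint Markov chain, and Dai and Yan [5] use a joint Lyapunov function. Tovmasyan et al. [6] obtain sharp rates under Hessian similarity when the control variates come from a separate minibatch. These results concern methods that correct every coordinate.

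FedLin [7] computes its correction exactly at the current server model, so its drift is bounded by the current gradient. Lemma 1 shows that the stale, noisy and masked correction of FedPVR obeys a bound of the same kind. We are not aware of an earlier such bound for FedPVR or SCAFFOLD.

### 2.2. Stale and biased gradients

Analyses of incremental aggregated gradient methods bound the staleness error by a window of past iterates or gradients [8, 9]. For asynchronous SGD, Dutta et al. [10] assume that this error is at most a fraction of the current gradient. Our induction proves a property of that type.

The remaining tools are standard. The descent step is that of SGD with biased gradients [11], and stacking the clients' vectors is customary in decentralised optimisation [12]. The exponential weights and step-size choices follow Stich [13].

## 3. Method

### 3.1. Problem statement

The goal is to minimise $f=\frac1N\sum_{i=1}^N f_i$ over $\mathbb R^d$, with all $N$ clients active in every round. We write $|\cdot|$ for the Euclidean norm and $\bar u=\frac1N\sum_i u_i$ for an average over clients.

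| Symbol | Meaning |
|---|---|
| $R,\ K$ | numbers of rounds and of local steps |
| $P=\operatorname{diag}(p)$, $p\in\{0,1\}^d$ | mask of the corrected coordinates |
| $\eta_l,\ \eta_g$ | local and server step sizes |
| $\eta=K\eta_l\eta_g$ | effective step size |

Round $r=0,1,\dots$ of FedPVR starts from $y^r_{i,0}=x^r$. With $g^r_{i,k}$ a stochastic gradient of $f_i$ at $y^r_{i,k}$, it performs

$$
\begin{aligned}
y^r_{i,k+1}&=y^r_{i,k}-\eta_l\,(g^r_{i,k}-c^r_i+\bar c^{\,r}),\qquad 0\le k<K,\\
c_i^{r+1}&=c_i^r-\bar c^{\,r}+\tfrac1{K\eta_l}P(x^r-y^r_{i,K}),\\
x^{r+1}&=x^r+\eta_g(\bar y^{\,r}_K-x^r).
\end{aligned}\tag{1}
$$

These are the updates analysed in [1, Appendix B]. As there, the output $\hat x$ is a server iterate drawn independently of the run, with probabilities proportional to deterministic weights $w_r$.

Except in Appendix C we use the **warm start**: $c_i^0$ is $P$ times the mean of $K$ stochastic gradients of $f_i$ at $x^0$. This costs one extra round. The pseudocode in [1] starts from zero, but its proof starts warm. The convex part invokes the warm-up of [2], the non-convex part initialises with gradients at $x^0$, and both take each control variate to have the variance of a mean of $K$ samples.

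### 3.2. Motivation

Let $H$ be the size of the direction that the clients would follow with exact control variates, plus the noise level. Suppose the error of the actual control variates exceeds the noise level by at most $H/2$. Then the clients and the server move by at most $2\eta H$ during the round.

For a small step size, the gradients therefore change by a small fraction of $H$. So the new control variates are accurate to a small fraction of $H$, and $H$ itself cannot have shrunk much. Together, these two facts restore the supposition for the next round.

### 3.3. Convergence rate

**Assumption 1 (smoothness and noise).** Each $\nabla f_i$ is $\beta$-Lipschitz. Every stochastic gradient uses a fresh sample: given all earlier samples, its error has mean zero and second moment at most $\sigma^2$.

**Assumption 2 (heterogeneity of the uncorrected block).** One of the following holds.

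- *Convex case.* Each $f_i$ is $\mu$-strongly convex with $\mu\ge0$, and $f$ has a minimiser $x^*$. We set $\zeta^2=\frac1N\sum_i|(I-P)\nabla f_i(x^*)|^2$. The *error* is $\mathbb Ef(\hat x)-f^*$.
- *Non-convex case.* The function $f$ is bounded below, and $\frac1N\sum_i|(I-P)\nabla f_i(x)|^2\le\zeta^2$ for all $x$. We set $\mu=0$. The *error* is $\mathbb E|\nabla f(\hat x)|^2$.

Here $f^*=\inf f$. In the notation of [1], $\zeta$ is $\zeta_{1-p}$ in the first case and $\hat\zeta_{1-p}$ in the second. Put

$$
D=|x^0-x^*|^2,\qquad F=f(x^0)-f^*,\qquad M=\frac{\sigma^2}{NK}\Big(1+\frac N{\eta_g^2}\Big)+\frac{\zeta^2}{\eta_g^2}.
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\eta_g\ge1$ and $\epsilon>0$. Use the weights $w_r=(1-\mu\eta/2)^{-r-1}$ for $0\le r<R$. There is a step size $\eta_l\le\frac1{80K\eta_g\beta}$ for which the error is at most $\epsilon$ whenever $R\ge1$ satisfies:*

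- ***Strongly convex:***
$$R\ge\Big(\frac{12M}{\mu\epsilon}+\frac{160\beta}{\mu}\Big)\log\Big(1+\frac{\mu D}{\epsilon}\Big),$$
- ***General convex:***
$$R\ge\frac{12MD}{\epsilon^2}+\frac{160\beta D}{\epsilon},$$
- ***Non-convex:***
$$R\ge\frac{96\beta MF}{\epsilon^2}+\frac{640\beta F}{\epsilon}.$$

Since $\mu\le\beta$, this step size meets all the restrictions in [1, Theorem 1]. For $\eta_g=\sqrt N$ we have $M=\frac{2\sigma^2}{NK}+\frac{\zeta^2}N$, and the three round counts become

$$
\tilde{\mathcal O}\Big(\frac{\sigma^2}{\mu NK\epsilon}+\frac{\zeta^2}{\mu N\epsilon}+\frac\beta\mu\Big),\quad
\mathcal O\Big(\frac{\sigma^2D}{NK\epsilon^2}+\frac{\zeta^2D}{N\epsilon^2}+\frac{\beta D}\epsilon\Big),\quad
\mathcal O\Big(\frac{\beta\sigma^2F}{NK\epsilon^2}+\frac{\beta\zeta^2F}{N\epsilon^2}+\frac{\beta F}\epsilon\Big).
$$

The third is the bound of [1]. The first two are the bounds of [1] with $\zeta^2/N$ in place of $\zeta^2$, and the second also drops an additive $F$. Appendices A and B contain the whole proof.

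**Ours vs. the original proof.** The proof in [1] has six technical lemmas, four lemmas for convex objectives and three for non-convex objectives. Ours removes the two Lyapunov functions containing control variates, the recursions over local steps, and the second pass for non-convex objectives. Beyond the usual quadratic bounds for smooth and convex functions, it imports only the textbook inequality (A.4).

## 4. Conclusion

With full participation, the stale control variates of FedPVR limit the drift as well as exact ones would, up to a constant factor and the sampling noise. This fact can be proved by itself, after which the convergence theorem is an analysis of SGD with a small bias. The choices $P=I$ and $P=0$ give proofs for SCAFFOLD and FedAvg. The induction uses that every control variate is refreshed in every round, as in [1], so it does not address client sampling.

## References

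[1] B. Li, M. N. Schmidt, T. S. Alstrøm, S. U. Stich. Partial variance reduction improves non-convex federated learning on heterogeneous data. arXiv:2212.02191, 2022. Also titled *On the effectiveness of partial variance reduction in federated learning with heterogeneous data*.

[2] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

[3] X. Huang, P. Li, X. Li. Stochastic controlled averaging for federated learning with communication compression. arXiv:2308.08165, 2023.

[4] P. Mangold, A. Durmus, A. Dieuleveut, E. Moulines. Scaffold with stochastic gradients: New analysis with linear speed-up. ICML, 2025.

[5] S. Dai, M. Yan. Federated optimization under averaged strong convexity assumption. arXiv:2611.39302, 2026.

[6] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, S. U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

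[7] A. Mitra, R. Jaafar, G. J. Pappas, H. Hassani. Linear convergence in federated learning: Tackling client heterogeneity and sparse gradients. arXiv:2102.07053, 2021.

[8] M. Gürbüzbalaban, A. Ozdaglar, P. Parrilo. On the convergence rate of incremental aggregated gradient algorithms. arXiv:1506.02081, 2015.

[9] F. Zhu, R. W. Heath Jr., A. Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.

[10] S. Dutta, G. Joshi, S. Ghosh, P. Dube, P. Nagpurkar. Slow and stale gradients can win the race: Error-runtime trade-offs in distributed SGD. arXiv:1803.01113, 2018.

[11] A. Ajalloeian, S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

[12] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

[13] S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.

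[14] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

# Appendix

## A. Technicalities

### A.1. Definitions

Write $\theta=\beta\eta$ and $s=\sigma/\sqrt K$. For a tuple $u=(u_1,\dots,u_N)$ of random vectors, define

$$
\|u\|^2=\frac1N\sum_i\mathbb E|u_i|^2,\qquad G(u)_i=\nabla f_i(u_i),\qquad(\Pi u)_i=P(u_i-\bar u).
$$

We identify a single random vector with the constant tuple, so $\|\bar u\|\le\|u\|$. The map $G$ is $\beta$-Lipschitz in this norm. The map $\Pi$ is a product of two commuting orthogonal projections, so neither $\Pi$ nor $I-\Pi$ increases the norm.

The mean local gradient and the *drift* of round $r$ are

$$
m^r=\frac1K\sum_{k<K}g_k^r,\qquad e_r=\max_{0\le k\le K}\|y^r_k-x^r\|.
$$

Assumption 1 makes all iterates square integrable, so $e_r$ is finite.

### A.2. Implications of the assumptions

The control variates stay in the range of $P$, so $c_i^r-\bar c^{\,r}=(\Pi c^r)_i$. Summing the local steps in (1) gives

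$$
y_k^r-x^r=-\eta_l\sum_{j<k}(g^r_j-\Pi c^r),\qquad c_i^{r+1}=Pm_i^r,\qquad x^{r+1}=x^r-\eta\,\bar m^r.\tag{A.1}
$$

The sampling errors $g^r_{i,j}-\nabla f_i(y^r_{i,j})$ are martingale differences, hence orthogonal in $L^2$. Also $\|G(y_j^r)-G(x^r)\|\le\beta e_r$. The triangle inequality therefore gives, for $k\le K$,

$$
\Big\|\frac1K\sum_{j<k}\big(g_j^r-G(x^r)\big)\Big\|\le\beta e_r+s,\tag{A.2}
$$

$$
\|\bar m^r-\nabla f(x^r)\|\le\beta e_r+s/\sqrt N.\tag{A.3}
$$

The convex case needs two more facts. A convex $\beta$-smooth function $h$ satisfies $|\nabla h(x)-\nabla h(z)|^2\le2\beta\big(h(x)-h(z)-\langle\nabla h(z),x-z\rangle\big)$ for all $x,z$ [14, Theorem 2.1.5]. Averaging over $h=f_i$ with $z=x^*$ yields

$$
\|G(x^r)-G(x^*)\|^2\le2\beta\,\mathbb E[f(x^r)-f^*].\tag{A.4}
$$

Next, expand $f_i$ around $y$, bounding $f_i(x)$ above by smoothness and $f_i(x^*)$ below by strong convexity:

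$$
\begin{aligned}
\langle\nabla f_i(y),x-x^*\rangle&\ge f_i(x)-f_i(x^*)+\tfrac\mu2|y-x^*|^2-\tfrac\beta2|y-x|^2\\
&\ge f_i(x)-f_i(x^*)+\tfrac\mu4|x-x^*|^2-\beta|y-x|^2.
\end{aligned}\tag{A.5}
$$

The second line uses $|y-x^*|^2\ge\frac12|x-x^*|^2-|y-x|^2$ and $\mu\le\beta$.

## B. Convergence of FedPVR

We bound the drift, then the progress in one round, and finally choose the step size. Throughout, $\eta_g\ge1$ and $\theta\le1/10$.

### B.1. Client drift

**Lemma 1 (memoryless drift bound).** *Let $H_r=\|(I-\Pi)G(x^r)\|+2s$. Under Assumption 1, $\eta_ge_r\le2\eta H_r$ for every $r$.*

*Proof.* We show by induction that

$$
\|\Pi(c^r-G(x^r))\|\le s+\tfrac12H_r,\tag{B.1}
$$

and obtain the lemma along the way. For $r=0$, the warm start makes the left side at most $s$.

Assume (B.1) for $r$. In the first identity of (A.1), split

$$
g_j^r-\Pi c^r=\big(g_j^r-G(x^r)\big)+(I-\Pi)G(x^r)-\Pi\big(c^r-G(x^r)\big).
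$$

By (A.2) and (B.1),

$$
\eta_ge_r\le\eta\big[(\beta e_r+s)+(H_r-2s)+(s+\tfrac12H_r)\big]=\theta e_r+\tfrac32\eta H_r.
$$

Since $\theta\le\eta_g/4$, this gives $\eta_ge_r\le2\eta H_r$.

Both $e_r$ and, by (1), $\|x^{r+1}-x^r\|$ are at most $\eta_ge_r$. So both $\beta e_r$ and $\|G(x^{r+1})-G(x^r)\|$ are at most $2\theta H_r\le H_r/5$. In particular $H_{r+1}\ge\frac45H_r$. Using $\Pi c^{r+1}=\Pi m^r$ and (A.2) with $k=K$,

$$
\begin{aligned}
\|\Pi(c^{r+1}-G(x^{r+1}))\|&\le\|m^r-G(x^r)\|+\|G(x^r)-G(x^{r+1})\|\\
&\le s+\tfrac25H_r\le s+\tfrac12H_{r+1}.\qquad\blacksquare
\end{aligned}
$$

### B.2. Progress in one round

We choose a potential $\phi$ and an error measure $\delta$ according to the case.

| | $\phi(x)$ | $\delta(x)$ |
|---|---|---|
| Convex | $\frac\beta2\lvert x-x^*\rvert^2$ | $2\beta(f(x)-f^*)$ |
| Non-convex | $f(x)-f^*$ | $\lvert\nabla f(x)\rvert^2$ |

In both cases $\phi$ is non-negative and $\beta$-smooth. Let $\Phi_r=\mathbb E\phi(x^r)$, $\Delta_r=\mathbb E\delta(x^r)$ and $\rho=(\zeta+2s)/\eta_g$.

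**Lemma 2.** *Under Assumptions 1 and 2, with $B=6\theta s^2/N+40\theta^2\rho^2$,*

$$
\Phi_{r+1}\le\Big(1-\frac{\mu\eta}2\Big)\Phi_r-\frac\eta4(\Delta_r-B).
$$

*Proof.* We first check that in both cases

$$
\|\nabla f(x^r)\|^2\le\Delta_r,\qquad H_r\le\sqrt{\Delta_r}+\zeta+2s,\tag{B.2}
$$

$$
\mathbb E\langle\nabla\phi(x^r),\bar m^r\rangle\ge\tfrac12\Delta_r+\tfrac\mu2\Phi_r-\beta^2e_r^2.\tag{B.3}
$$

The $i$th entry of $(I-\Pi)G(x)$ is $P\nabla f(x)+(I-P)\nabla f_i(x)$. This gives (B.2) in the non-convex case. In the convex case it gives $\|(I-\Pi)G(x^*)\|=\zeta$, and (B.2) follows from (A.4) and $\nabla f(x^*)=0$.

In (B.3), unbiasedness lets us replace $\bar m^r$ by $v=\frac1{NK}\sum_{i}\sum_{k<K}\nabla f_i(y^r_{i,k})$. In the convex case, average (A.5) with $x=x^r$ and $y=y_{i,k}^r$, and multiply by $\beta$. In the non-convex case, use $\langle a,v\rangle\ge\frac12|a|^2-\frac12|v-a|^2$ with $a=\nabla f(x^r)$, together with $\|v-a\|\le\beta e_r$.

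Now apply the smoothness of $\phi$ to $x^{r+1}=x^r-\eta\bar m^r$. By (B.3), (A.3) and (B.2),

$$
\Phi_{r+1}\le\Big(1-\frac{\mu\eta}2\Big)\Phi_r-\frac\eta2\Delta_r+\eta\beta^2e_r^2+\frac{3\eta\theta}2\Big(\Delta_r+\beta^2e_r^2+\frac{s^2}N\Big).
$$

Lemma 1 and (B.2) give $\beta e_r\le2\theta(\sqrt{\Delta_r}+\rho)$, so

$$
\big(1+\tfrac32\theta\big)\beta^2e_r^2\le10\theta^2(\Delta_r+\rho^2).\tag{B.4}
$$

After substitution, the coefficient of $\eta\Delta_r$ is $-\frac12+\frac32\theta+10\theta^2\le-\frac14$. The terms in $s^2/N$ and $\rho^2$ sum to $\eta B/4$. $\blacksquare$

### B.3. The final rates

*Proof of Theorem 1.* Let $q=1-\mu\eta/2$, so that $w_r=q^{-r-1}$, and let $W=\sum_{r<R}w_r$. Multiply Lemma 2 by $w_r$ and sum. The potentials telescope, leaving

$$
\mathbb E\delta(\hat x)\le\frac{4\Phi_0}{\eta W}+B.\tag{B.5}
$$

If $\mu=0$, then $W=R$. Otherwise $\eta W=\frac2\mu(q^{-R}-1)\ge\frac2\mu(\exp(\mu\eta R/2)-1)$.

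For $\theta\le1/80$ we have $40\theta^2\rho^2\le\theta(\zeta^2+4s^2)/\eta_g^2$, and hence $B\le6\theta M$. In the strongly convex, general convex and non-convex cases respectively, the error is therefore at most

$$
\frac{\mu D}{2(\exp(\mu\eta R/2)-1)}+3\eta M,\qquad\frac D{\eta R}+3\eta M,\qquad\frac{4F}{\eta R}+6\beta\eta M.\tag{B.6}
$$

Take $1/\eta=80\beta+6M/\epsilon$ in the first two cases and $1/\eta=80\beta+12\beta M/\epsilon$ in the third. Each second term is then at most $\epsilon/2$. The stated condition on $R$ makes each first term at most $\epsilon/2$. $\blacksquare$

Tuning (B.6) for a given $R$ instead yields bounds that imply [1, Theorem II].

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\eta_g\ge1$ and $R\ge1$. For suitable weights and some $\eta_l\le\frac1{80K\eta_g\beta}$, the error is at most:*

- ***Strongly convex:*** *$\frac{7LM}{\mu R}+\mu D\exp\big(-\frac{\mu R}{160\beta}\big)$, provided $R\ge160\beta/\mu$, where $L=\log(3+\mu^2DR/M)$;*
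- ***General convex:*** $4\sqrt{MD/R}+80\beta D/R$;
- ***Non-convex:*** $10\sqrt{\beta MF/R}+320\beta F/R$.

*Proof.* If $x^0$ is a minimiser, output it. If $M=0$, take $\eta=1/(80\beta)$ and read $LM$ as $0$. Otherwise let $\eta$ in (B.6) be the minimum of $1/(80\beta)$ and, respectively,

$$
\frac{2L}{\mu R},\qquad\sqrt{\frac D{MR}},\qquad\sqrt{\frac F{\beta MR}}.
$$

The last two bounds follow by substitution. For the first, $t=\mu\eta R/2=\min\{\frac{\mu R}{160\beta},L\}$ is at least $1$, so $2(\exp(t)-1)\ge\exp(t)$. It remains to use $\mu D\exp(-L)\le M/(\mu R)$ and $3\eta M\le6LM/(\mu R)$. $\blacksquare$

## C. Additional results for zero initialisation

This appendix is not needed for Theorem 1. We now take $c^0=0$ and write $\lambda=\|\Pi G(x^0)\|$ for the initial heterogeneity of the corrected block.

**Proposition 1.** *With $c^0=0$, Theorem 1 and Corollary 1 hold with $D$ replaced by $D+\lambda^2/(\beta\eta_g)^2$ and $F$ replaced by $F+\lambda^2/(\beta\eta_g^2)$. In particular, the strongly convex round count changes only inside the logarithm.*

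*Proof.* Let $\theta\le1/20$, and run the proof of Lemma 1 with $H'_r=H_r+2^{1-r}\lambda$ in place of $H_r$. The base case holds because $\lambda\le H'_0/2$, and $\eta_ge_r\le2\eta H'_r$ follows as before.

Both $\beta e_r$ and $\|G(x^{r+1})-G(x^r)\|$ are now at most $H'_r/10$. Hence $H'_{r+1}\ge(\frac12-\frac1{10})H'_r$. The new control-variate error is at most $s+H'_r/5\le s+H'_{r+1}/2$, which closes the induction.

Thus $\beta e_r\le2\theta(\sqrt{\Delta_r}+\rho+2^{1-r}\lambda/\eta_g)$. Since $(a+b+c)^2\le\frac94(a^2+b^2)+9c^2$, inequality (B.4) holds with the extra term $160\theta^24^{-r}\lambda^2/\eta_g^2$.

Finally, $\sum_rw_r4^{-r}\le(q-\frac14)^{-1}\le2$. So (B.5) holds with $\Phi_0$ increased by $320\theta^3\lambda^2/(\beta\eta_g^2)\le\lambda^2/(2\beta\eta_g^2)$. The rest of the proof is unchanged. $\blacksquare$

In the other two round counts, some dependence on $\lambda$ is unavoidable.

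**Proposition 2.** *For every $R\ge1$ and $\eta_g\ge1$ there is a convex instance with $N=K=\beta=2$, $D=1$, $F=\frac12$ and $\sigma=\zeta=0$ that has the following property. If $c^0=0$ and $0<\eta\le1/\beta$, then $f(x^r)-f^*\ge\frac18$ and $|\nabla f(x^r)|^2\ge\frac14$ for all $r\le R$.*

*Proof.* Take $d=1$, $P=1$, $x^0=1$ and

$$
f_1(x)=x^2+ax,\qquad f_2(x)=-ax,\qquad a=2^{R+2}R^2\eta_g.
$$

Then $f(x)=x^2/2$, so it suffices to show that $x^r\ge\frac12$ for $r\le R$.

Set $\bar m^{-1}=-a$. Because $m_2^r=-a$, we have $c_1^r-\bar c^{\,r}=a+\bar m^{r-1}$ for all $r\ge0$. The updates (1) then give

$$
\bar m^r=(1-\eta_l)x^r+\tfrac{\eta_l}2\bar m^{r-1},\qquad x^{r+1}=x^r-\eta\bar m^r.
$$

Suppose that $x^r>0$ and $\bar m^{r-1}\le2x^r$, as holds for $r=0$. Then $\bar m^r\le x^r$, so $x^{r+1}\ge(1-\eta)x^r\ge x^r/2$ and $\bar m^r\le2x^{r+1}$. By induction, these inequalities hold for all $r$.

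If $\eta\le1/(2R)$, then $x^r\ge1-\eta r\ge\frac12$ for $r\le R$. Otherwise

$$
x^1\ge\frac{\eta\eta_la}2=\frac{\eta^2a}{4\eta_g}\ge2^{R-2},
$$

so $x^r\ge2^{1-r}x^1\ge\frac12$ for $1\le r\le R$. $\blacksquare$

**Remark.** The non-convex case of [1] also assumes bounded gradients. The points visited in the first $R$ rounds above are polynomials in $\eta$, so they lie in one bounded interval for all $\eta\le\frac12$. Continuing $x^2$ along its tangent lines outside a larger symmetric interval makes the gradients bounded and leaves the conclusion unchanged.
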